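# Sets of Support from Local Consistency: A Three-Fifths Law for Alternating Path Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relevance filtering starts from a set of support, so it presupposes that a large part of the knowledge base is satisfiable. We ask how much of this can be deduced from relevance itself. Consider sets of at most $N$ first-order clauses, without built-in equality, in which the alternating path neighborhood of radius $r$ of every clause is satisfiable. We show that the fraction of the clauses guaranteed to be jointly satisfiable tends to $1/2$ when $r=o(\log N)$. It tends to exactly $3/5$ when $r/\log N\to\infty$ and $r\le N^{1/5-\delta}$, for any fixed $\delta>0$. By a multicut theorem of Bodwin and Samborska, it tends to $1$ when $r\ge N^{1/3+\delta}$. For Horn sets the limit is $2/3$ throughout $2\le r\le N^{1/5-\delta}$. The obstruction needs both variables and unit clauses: if either is absent, all but an $O(\log N/r)$ fraction of the clauses are jointly satisfiable.

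## 1 Introduction

Alternating path relevance [PY03, Pla19] selects the clauses of a knowledge base that lie near a *support set*, a set whose removal leaves a satisfiable remainder. Normally the axioms are trusted, and the negated conjecture is the support set. Plaisted [Pla19] points out that in a large ontology the axioms may themselves be in doubt. A large satisfiable subset must then be found before relevance can be applied.

It is natural to try using relevance for this task too. Suppose that the neighborhood of radius $r$ around each single clause has been found satisfiable. **How small a support set does this guarantee?** The positive clauses and the negative clauses are disjoint support sets, so half of the clauses always suffice. One might expect the fraction to fall steadily to zero as $r$ grows. In first-order logic it falls to $2/5$ and then stays there up to a polynomial radius.

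The table gives the worst-case fraction needed for sets of at most $N$ clauses, as $N\to\infty$ with $\delta>0$ fixed.

| Clause sets | Radius | Fraction needed for support |
|---|---|---|
| arbitrary | $r=o(\log N)$ | $1/2-o(1)$ |
| arbitrary | $\log N\ll r\le N^{1/5-\delta}$ | $2/5\pm o(1)$ |
| arbitrary | $r\ge N^{1/3+\delta}$ | $o(1)$ |
| Horn | $2\le r\le N^{1/5-\delta}$ | $1/3-o(1)$ |
| ground, or without unit clauses | $r\ge2$ | $O(\log N/r)$ |

The support set giving $2/5$ is computed in polynomial time from signs and unifiability alone. The matching examples are function-free and have at most two literals per clause. They use one predicate, of arity polynomial in $N$.

### 1.1 Related Work

The set of support strategy is due to Wos, Robinson and Carson [WRC65]. Plaisted and Yahya [PY03] proved that minimal unsatisfiable sets are connected by alternating paths. Plaisted [Pla19] studies the neighborhoods of a given support set and their relation to proofs. Schulz, Sutcliffe, Urban and Pease [SSUP17] look for inconsistencies in large knowledge bases by testing many small subsets chosen by a relevance filter. Our question is what follows when all tests of this kind are passed.

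Lieberherr and Specker [LS81] began the study of propositional sets in which every $k$ clauses are satisfiable. Trevisan [Tre04] proved that the guaranteed satisfiable fraction, with weights on the clauses, tends to $3/4$ as $k$ grows. Král' [Krá03] gives finer results for fixed $k$. These are the closest results we know. Our hypothesis bounds the radius of the tested subsets rather than their size. We know of no earlier result under that hypothesis.

Our upper bounds combine region growing, as in [GVY96], with the autarky argument of Monien and Speckenmeyer [MS85]. Relevance distance has no triangle inequality, and unit clauses turn out to be the only place where this defeats region growing.

The lower bound is related to directed multicut. Chuzhoy and Khanna [CK09] proved a flow–cut gap of $\tilde\Omega(n^{1/7})$, and Bodwin and Samborska [BS26] an upper bound of $n^{1/3+o(1)}$. We need gap instances that survive the deletion of almost all vertices, and we build them in Section 5. They have exponent $1/5-\delta$, which we have not tried to optimize. Placing labels over a system of unique paths follows [CK09, BHT23]. Letting those paths overlap, by using fewer step vectors than directions, is an idea of Bodwin and Hoppenworth [BH23]. The Fourier analysis of random cyclic shifts is familiar from graph lifts [ACKM19].

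## 2 Terminology

### 2.1 Paths and neighborhoods

Clause sets are finite, and no predicate has a built-in meaning. A *link* is a pair of literal occurrences that have complementary instances, with variables renamed apart.

An *alternating path* of length $m$ consists of clauses $C_1,\dots,C_m$ and, for each $i<m$, a link from a literal of $C_i$ to a literal of $C_{i+1}$. Every interior clause must be entered and left at different literals. In particular, a unit clause can occur only at an end.

The distance $d_S(C,D)$ is the least length of an alternating path in $S$ from $C$ to $D$. We write $R_r(C)=\{D\in S:d_S(C,D)\le r\}$, so that $R_1(C)=\{C\}$.

**Theorem 1** [PY03]. *Any two clauses of a minimal unsatisfiable set are joined by an alternating path inside that set.*

We use Herbrand's theorem in the following form. A clause set is satisfiable iff one can select a literal from each ground instance of each clause without selecting a complementary pair. The ground instances may be taken over any signature that contains the symbols of the set and a constant.

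### 2.2 Local consistency

**Definition.** A clause set $S$ is *$r$-consistent*, for an integer $r\ge1$, if $R_r(C)$ is satisfiable for every $C\in S$.

Such a set does not contain the empty clause, and its subsets are $r$-consistent.

**Definition.** A *support set* for $S$ is a subset $U$ such that $S\setminus U$ is satisfiable. Let $\sigma(S)$ be the least value of $|U|/|S|$. Let $\sigma(N,r)$ be the largest value of $\sigma(S)$ over nonempty $r$-consistent sets of at most $N$ clauses.

A clause is *positive* or *negative* if all its literals have that sign. Making all atoms false satisfies every clause that is not positive, and symmetrically for negative clauses. Hence $\sigma(N,r)\le1/2$. Also, $\sigma(N,r)$ is nonincreasing in $r$.

## 3 Finding Small Support Sets

In this section $S$ is $r$-consistent, $r\ge2$, and $|S|\le N$. Put
$$\kappa=N^{1/(r-1)}-1 .$$
If $r-1\ge\ln N$, then $\kappa\le 2\ln N/(r-1)$.

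### 3.1 Sets without unit clauses and ground sets

**Theorem 2.** *If $S$ has no unit clauses, or if $S$ is ground, then $\sigma(S)\le2\kappa$. In particular $\sigma(S)=O(\log N/r)$.*

*Proof.* We use induction on $|S|$, with $N$ fixed. Choose $C\in S$.

*No unit clauses.* For $1\le j\le r$ put $w_j(C)=2$. For $D\ne C$, count the literals at which paths from $C$ of length at most $j$ enter $D$. Let $w_j(D)$ be the smaller of this number and $2$. Thus $w_j(D)>0$ iff $D\in R_j(C)$.

The total weight is $2$ for $j=1$ and at most $2N$ for $j=r$. So for some $j<r$ it grows by a factor of at most $1+\kappa$ from $j$ to $j+1$. Let
$$B=R_j(C),\qquad X=\{D:w_{j+1}(D)>w_j(D)\}.$$
Then $|X|\le2\kappa|B|$. From now on, weight means $w_j$.

Call a literal of $D\in B$ an *exit* unless $D$ has weight $1$ and the literal is its unique entry. Every exit can be used to continue some path from $C$ of length at most $j$. This gives the following closure property.

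> (†) If an exit is linked to a literal $L$ of a clause $D\notin X$, then $D\in B$, and either $D$ has weight $2$ or $L$ is its unique entry. In both cases all other literals of $D$ are exits.

We claim that no minimal unsatisfiable $T\subseteq S\setminus X$ meets $B$.

Suppose first that $T$ contains a clause of weight $2$. By (†), every alternating path in $T$ from that clause stays in $B$. Theorem 1 gives $T\subseteq B$, contrary to $r$-consistency.

Suppose instead that $T\cap B$ is nonempty and all its clauses have weight $1$. Each of them has an exit, since it is not a unit. By (†), these exits are linked neither to one another nor to literals of $T\setminus B$. By minimality, the ground instances of $T\setminus B$ have a selection without complementary pairs. Extend it by selecting an exit in every ground instance of a clause of $T\cap B$. This satisfies $T$, a contradiction. The claim follows.

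Consequently $X$, together with any support set for $S\setminus(B\cup X)$, is a support set for $S$. Induction gives the bound.

*Ground sets.* Let $I$ be an interpretation satisfying $R_r(C)$, and put $B_1=\{C\}$. Let $E_j$ be the set of literals that occur in $B_j$ and are true in $I$. Obtain $B_{j+1}$ by adding to $B_j$ every clause that contains the complement of a member of $E_j$.

The paths traced in this way enter at false literals and leave at true ones. So they are alternating, and $B_j\subseteq R_j(C)$. For some $j<r$, the set $X=B_{j+1}\setminus B_j$ has at most $\kappa|B_j|$ members.

Making $E_j$ true satisfies $B_j$ and falsifies no literal of a clause outside $B_{j+1}$. Hence $X$, together with any support set for $S\setminus B_{j+1}$, is a support set for $S$. Induction applies again. ∎

### 3.2 Five support sets

**Theorem 3.** *We have $\sigma(S)\le\frac25(1+\kappa)$. If $S$ is a Horn set, then $\sigma(S)\le\frac13$.*

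*Proof.* Partition $S$ into five classes: the positive and negative unit clauses $S_1^+,S_1^-$, the positive and negative non-unit clauses $S_2^+,S_2^-$, and the set $S^{\pm}$ of clauses containing both signs. By Theorem 2, the non-unit clauses have a support set $X$ with $|X|\le2\kappa|S|$. We claim that each of
$$S_1^+\cup S_2^+,\qquad S_1^-\cup S_2^-,\qquad S^\pm\cup S_2^+,\qquad S^\pm\cup S_2^-,\qquad S_1^+\cup S_1^-\cup X$$
is a support set for $S$.

This is already known for the first two and the last. Removing the fourth leaves only positive clauses and negative units. A minimal unsatisfiable set of such clauses contains a positive clause $C$. In that set, every link from $C$ leads to a unit, where a path must stop. By Theorem 1 the set lies in $R_2(C)$, which is impossible. The third is symmetric.

Each of the five classes appears twice in the list. The five sizes therefore sum to $2|S|+|X|$, which gives the first bound.

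In a Horn set $S_2^+$ is empty, so the first three support sets are disjoint. ∎

The weights $w_j$ can be computed by breadth-first search on literal occurrences. Thus all five sets are found in polynomial time, with no satisfiability test.

### 3.3 Large radius

We use the following result [BS26, Lemma 9]. Let $G$ be a digraph with $n$ nodes, and let $1\le \ell\le n$. Call an ordered pair of nodes distant if every path from the first to the second has at least $\ell$ interior nodes. Then some set of at most $n^{o(1)}(n/\ell)^{3/2}$ nodes meets every path joining a distant pair.

**Theorem 4.** *For $2\le r\le N$, we have $\sigma(N,r)\le N^{1/2+o(1)}r^{-3/2}$.*

*Proof.* Clauses may be very long, so we first discard links. For each ordered pair $(D,D')$ of linked clauses, keep one link $(L,L')$. Among the links from $D$ to $D'$ whose first literal is not $L$, keep two with different second literals. If there are such links but all have the same second literal, keep one. Do the same with the two sides exchanged.

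Now forbid at most one literal on each side. If some link avoids the forbidden literals, then one of these at most five links does. So the links of any alternating path can be replaced, one at a time, by kept links, without changing its sequence of clauses.

Each clause has at most $10N$ literals on kept links. Give them distinct binary codes of length $\lceil\log_2 10N\rceil$. Build a digraph with the following nodes for each clause $D$:

- a start node, which emits all coded literals of $D$ and admits none;
- an end node, which admits all of them and emits none;
- for each position $i$ and bit $e$, a node that admits those with bit $e$ at position $i$ and emits the others.

Draw an arc from one node to another when a kept link runs from a literal emitted by the first to a literal admitted by the second. There are $O(|S|\log N)$ nodes. Walks from a start node to an end node have exactly the clause sequences of the alternating paths of length at least $2$.

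Apply the cited result with $\ell=r-1$, and let $U$ be the set of clauses that own a node of the cut. (If $\ell$ exceeds the number of nodes, the empty cut suffices.) Then $|U|\le N^{o(1)}(|S|/r)^{3/2}$.

A minimal unsatisfiable $T\subseteq S$ lies in no $R_r(D)$, so it contains clauses $D,D'$ with $d_S(D,D')>r$. The start node of $D$ and the end node of $D'$ are a distant pair. By Theorem 1 they are joined using only nodes of clauses in $T$. Hence $U$ meets $T$, and $U$ is a support set. ∎

## 4 Lower Bound at Logarithmic Radius

### 4.1 Prescribing the links

Take a list of clauses over one predicate, and let $\Lambda$ be a set of pairs of literal occurrences of opposite signs. *Masking by $\Lambda$* is the following operation. For every pair of distinct occurrences not in $\Lambda$, give the predicate a new argument. Put the constant $0$ there in one occurrence of the pair and the constant $1$ in the other. Put a fresh variable there in every remaining occurrence.

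After masking, all occurrences are distinct literals, and only pairs in $\Lambda$ can be links. For a pair in $\Lambda$, the two lists of new arguments have a common ground instance, since they never both have a constant in the same position. No new variable occurs twice. So these instances can be chosen independently for the different literals of a clause.

### 4.2 One half

**Theorem 5.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, some $\lfloor c\ln n\rfloor$-consistent set $S$ of $2n$ two-literal clauses has $\sigma(S)\ge(1-\varepsilon)/2$.*

*Proof.* We use the standard deletion method for large girth. Let $r=\lfloor c\ln n\rfloor$ and $\Delta=40/\varepsilon^2$. Start with $n$ copies of $P\vee P$ and $n$ copies of $\neg P\vee\neg P$, regarded as lists of occurrences. Put each pair of occurrences of opposite signs into $\Lambda$ independently with probability $\Delta/n$.

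Take a set of at least $\varepsilon n$ positive occurrences and a set of at least $\varepsilon n$ negative ones. By Chernoff's bound, they span at least $20n$ pairs of $\Lambda$, except with probability $e^{-5n}$. There are at most $2^{4n}$ choices of the two sets.

View $\Lambda$ as a multigraph on the clauses. Its expected number of cycles of length at most $2r$ is at most $\sum_{j\le2r}(8\Delta)^j$. This is at most $\sqrt n$ if $c$ is small.

Hence for some outcome all the choices span at least $20n$ pairs and there are fewer than $n$ short cycles. Delete one pair from each short cycle, and mask by what remains.

Each $R_r(C)$ now lies in an induced tree of the multigraph, which we root at $C$. In each clause select a literal that is not on the edge to its parent. No two selected literals are linked, so $R_r(C)$ is satisfiable.

The two literals of a clause share no variable. So in a model of the clause, one of them is true under all assignments. If a model satisfied $\varepsilon n$ positive and $\varepsilon n$ negative clauses, two such literals would be linked, which is impossible. A satisfiable subset therefore has at most $(1+\varepsilon)n$ clauses. ∎

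## 5 Long Shortest Paths in Dense Sets

The lower bound at polynomial radius uses the following graphs. Here $\operatorname{dist}(u,v)$ is the least number of arcs on a path from $u$ to $v$ in the whole graph.

**Theorem 6.** *For all $\delta,\eta>0$ and all large $n$, there is a digraph with at most $n$ vertices and the following property. Every set $W$ containing at least a fraction $\eta$ of the vertices contains a directed path whose ends $u,v$ satisfy $\operatorname{dist}(u,v)>n^{1/5-\delta}$.*

Fix $k\ge2$ with $(k-1)/(5k+1)>1/5-\delta$. Let $b$ be the largest integer with $k^2b^{5k+1}\le n$. Put
$$g=b^{k-1},\qquad a=\lfloor b/\ln^2b\rfloor,\qquad \Gamma=\mathbb Z_{kb^{k+1}}\times\mathbb Z_{kb^{2k+1}} .$$

### 5.1 Segments

A *site* is a pair $(t,\gamma)$ with *time* $0\le t<b^k$ and $\gamma\in\Gamma$. For $0\le j\le k$, a *$j$-block* is an interval of times $[mb^j,(m+1)b^j)$. For $0<t<b^k$, let $\lambda(t)\in\{1,\dots,k\}$ be the least $j$ such that $t-1$ and $t$ lie in one $j$-block. Fewer than $b^{k-j+1}$ times have $\lambda(t)=j$.

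Define step vectors
$$\mathbf d_j(u)=\Bigl(u,\ b^{k-j}\,\frac{u(u+1)}2\Bigr),\qquad 0\le u<b^j .$$
A *walk* is a sequence of sites at consecutive times, in which the step into time $t$ adds some $\mathbf d_{\lambda(t)}(u)$ to $\gamma$.

For $0\le p<b^j$, a *$j$-segment of slope $p$* is a walk whose times form a $j$-block and whose step into time $t$ uses
$$u=\lfloor p/b^{\,j-\lambda(t)}\rfloor .$$
The $0$-segments are the sites. Through each site there is exactly one $j$-segment of each slope. For $j\ge1$, the slope can be read from any step with $\lambda(t)=j$.

A $(j+1)$-segment of slope $p$ is made up of $b$ consecutive $j$-segments of slope $\lfloor p/b\rfloor$, its *children*. For $j<k$, each $j$-segment has exactly $b$ *parents*, one for each last digit of $p$. Hence the number of $j$-segments is the same for all $j$, namely $k^2b^{4k+2}$.

**Lemma 7.** *If two sites lie on a segment, then the only walk between them follows that segment.*

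*Proof.* Extend the segment to a $k$-segment, of slope $p$.

Along any walk, the first coordinates of the step vectors sum to less than $\sum_{j=1}^k b^{k-j+1}b^j=kb^{k+1}$. The second coordinate of a step vector is at most $b^k$ times the first, and both are nonnegative. So two walks with the same ends have the same sum of step vectors in $\mathbb Z^2$, not merely in $\Gamma$.

Let $\varphi(x,y)=(p+\frac12)x-y$. Then
$$\varphi(\mathbf d_j(u))-\varphi(\mathbf d_j(u-1))=p+\tfrac12-ub^{k-j}.$$
Thus $\varphi(\mathbf d_j(u))$ has its unique maximum at $u=\lfloor p/b^{k-j}\rfloor$. The segment makes this choice at every step, so any other walk over the same times has a smaller sum of $\varphi$. ∎

### 5.2 The graph

The vertices are the pairs $(z,x)$ with $z$ a site and $x\in\mathbb Z_g$. There are $k^2b^{5k+1}\le n$ of them. A vertex lies *on* a segment if its site does.

To every child $s$ of every segment $s'$ assign a shift $\theta(s,s')\in\mathbb Z_g$, to be chosen below. The vertex $(z,x)$ has *height* $x$ in the $0$-segment $z$. A vertex of height $h$ in $s$ has height $h+\theta(s,s')$ in a parent $s'$.

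Suppose that two vertices at different times lie on a common segment. Their height difference does not depend on which common segment is used. To see this, let $j$ be least such that their times lie in one $j$-block. Every common segment contains a $j$-segment through both, and gives the same height difference as that $j$-segment. The unique walk between the two sites has a step with $\lambda(t)=j$. This step determines the slope of the $j$-segment, and hence the $j$-segment itself.

Draw an arc from $u$ to $v$ if they lie on a common segment, $v$ is strictly later than $u$, and the height of $v$ is that of $u$ plus $1$.

**Lemma 8.** *A directed path with $m<g$ arcs whose vertices lie on one segment is a shortest path.*

*Proof.* Any directed path with the same ends, say with $m'$ arcs, gives a walk through the sites of its vertices. By Lemma 7 these sites all lie on the segment. Every arc raises the height in that segment by $1$. So $m'\equiv m\pmod g$, and $m'\ge m$. ∎

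### 5.3 Choosing the shifts

Let $F$ be a function on pairs $(s,x)$, where $s$ is a $j$-segment, $j<k$, and $x\in\mathbb Z_g$. For a $(j+1)$-segment $s'$, define
$$AF(s',y)=\frac1b\sum_{s\text{ child of }s'}F\bigl(s,\,y-\theta(s,s')\bigr).$$
We write $\mathbb E$ for the average over all pairs at one level. Put $K=4(5k+2)$.

**Lemma 9.** *For large $b$ the shifts can be chosen so that, for every $j<k$ and every $F$ with $\sum_xF(s,x)=0$ for all $s$,*
$$\mathbb E|AF|^2\le\frac{K\ln b}{b}\;\mathbb E|F|^2 .$$

*Proof.* Choose the shifts independently and uniformly. Take Fourier transforms over $\mathbb Z_g$. At frequency $\xi$, the operator $A$ acts as $M_{j,\xi}/b$. The matrix $M_{j,\xi}$ has entry $e^{-2\pi i\xi\theta(s,s')/g}$ in row $s'$ and column $s$ when $s$ is a child of $s'$, and $0$ elsewhere.

We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $Z_i$ be independent $d\times d$ matrices of mean zero and norm at most $1$. Suppose that the expectations of $\sum Z_iZ_i^*$ and $\sum Z_i^*Z_i$ have norm at most $\nu$. Then
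$$\Pr\Bigl[\bigl\|\textstyle\sum Z_i\bigr\|\ge h\Bigr]\le2d\,\exp\Bigl(-\frac{h^2/2}{\nu+h/3}\Bigr).$$

For $\xi\ne0$, write $M_{j,\xi}$ as the sum of its single-entry matrices. They are independent and have mean zero. Every row and column has $b$ entries, so we may take $\nu=b$. With $h=\sqrt{Kb\ln b}$ and $b$ large, the probability is at most $2k^2b^{4k+2}\,b^{-K/4}$.

There are fewer than $kg$ pairs $(j,\xi)$ with $\xi\ne0$. So with probability at least $1-2k^3/b$, all these matrices have norm at most $h$. Since $F$ has no component at $\xi=0$, Parseval's identity gives the lemma. ∎

### 5.4 Proof of Theorem 6

Fix shifts as in Lemma 9, and let $W$ be given. A segment $s$ *climbs $m$ from $x$* if $W$ contains $m$ vertices on $s$, at strictly increasing times, with heights $x,x+1,\dots,x+m-1$ in $s$. These vertices form a directed path.

We define *good* pairs $(s,x)$. For a $0$-segment, the pair is good if it belongs to $W$. For a $j$-segment with $j\ge1$, it is good if $s$ climbs $a^{j-1}$ from each of the heights $x+ia^{j-1}$, $0\le i<a$.

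> (‡) Let $s'$ be a $(j+1)$-segment. If $(s,y-\theta(s,s'))$ is good for at least $a$ children $s$, then $s'$ climbs $a^j$ from $y$.

For $j=0$, one such child is enough. For $j\ge1$, number $a$ such children $0,\dots,a-1$ in order of time. Measured by heights in $s'$, child $i$ climbs $a^{j-1}$ from $y+ia^{j-1}$. Concatenating these climbs proves (‡).

We show by induction that at least a fraction $\eta_j=\eta/3^j$ of the pairs at level $j$ are good, for $0\le j\le k$. This holds for $j=0$.

Let $\chi$ be the indicator of the good pairs at level $j<k$. Let $m(s)$ be the mean of $\chi(s,\cdot)$, and put $F=\chi-m$. Then $|F|\le1$ and
$$A\chi(s',y)=\bar m(s')+AF(s',y),$$
where $\bar m(s')$ is the mean of $m$ over the children of $s'$. Every $j$-segment has $b$ parents, so the average of $\bar m$ is at least $\eta_j$. Therefore $\bar m(s')\ge\eta_j/2$ for at least a fraction $\eta_j/2$ of the segments $s'$.

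Call $(s',y)$ *exceptional* if $|AF(s',y)|>\eta_j/4$. By Lemma 9, the fraction of exceptional pairs is at most $16K\ln b/(b\eta_j^2)$.

Suppose that $\bar m(s')\ge\eta_j/2$. If $(s',y)$ is not exceptional, then at least $b\eta_j/4\ge a$ children meet the condition of (‡). Hence $(s',y)$ is good unless one of the $a$ pairs $(s',y+ia^j)$, $0\le i<a$, is exceptional. For large $b$, the fraction of good pairs at level $j+1$ is thus at least
$$\frac{\eta_j}2-\frac{16Ka\ln b}{b\,\eta_j^2}\ \ge\ \frac{\eta_j}2-\frac{16K}{\eta_j^2\ln b}\ \ge\ \frac{\eta_j}3 .$$

It follows that some $k$-segment climbs $a^{k-1}$ from some height. By Lemma 8, the ends of this path are at distance $a^{k-1}-1$. This is $n^{(k-1)/(5k+1)-o(1)}$, which exceeds $n^{1/5-\delta}$ for large $n$. ∎

## 6 Lower Bounds at Polynomial Radius

We place the same finite collection of clauses at every vertex of the graph. A contradiction will run from one unit clause to another along a path of two-literal clauses. To force the fraction $2/5$, each unit must be able both to begin and to end such contradictions. The following definition lets it do so in different copies of the graph.

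### 6.1 Templates

**Definition.** A *template* has a finite set of *points* and finitely many *members*, of two kinds.

- A *terminal* has a sign. At each point it is a *source*, or a *sink*, or has no role.
- A *relay* belongs to one point. It has a pair of signs, for its *inlet* and its *outlet*.

We require the following condition.

> (∗) If two terminals have opposite roles at some point, then there is no other point at which both have roles.

**Definition.** A *chain of length $m$* consists of a source, $m$ relays and a sink, all at one point, with repetitions allowed. The signs must be opposite at every junction: source to first inlet, each outlet to the next inlet, and last outlet to sink. A set of members is *complete* if it contains a chain of every length $m\ge2$.

**Theorem 10.** *Suppose a template has $t$ members, and every set of more than $\mu t$ members is complete. Let $\varepsilon>0$, $0<\delta<1/5$, and $r=\lceil N^{1/5-\delta}\rceil$. For all large $N$ there is an $r$-consistent function-free set $S$ of at most $N$ clauses with $\sigma(S)\ge1-\mu-\varepsilon$. Each clause of $S$ has the signs of a member of the template.*

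*Proof.* Apply Theorem 6 with $\delta/2$, $\eta=\varepsilon2^{-t}$ and $n=\lfloor N/t\rfloor$. For large $N$ we obtain a digraph, with vertex set $V$, in which any $\eta|V|$ vertices contain a path whose ends are at distance greater than $2r$.

*The clauses.* The predicate $P$ has three blocks of arguments, each indexed by $V$. We use these blocks:

- $\hat v$ has the constant $1$ at position $v$ and $0$ elsewhere.
- $\operatorname{far}(v)$ has a fresh variable at each position $u$ with $\operatorname{dist}(u,v)>2r$, and $0$ elsewhere.
- $\bar x$ is a block of distinct variables, and each $\ast$ is a block of fresh variables.

Thus $\hat u$ is an instance of $\operatorname{far}(v)$ iff $\operatorname{dist}(u,v)>2r$.

Write $+P$ for $P$ and $-P$ for $\neg P$. For each vertex $v$, each terminal $\tau$ of sign $e$, and each relay $\rho$ of signs $(e_1,e_2)$, form the clauses
$$\tau_v=e\,P(\ast,\hat v,\operatorname{far}(v)),\qquad \rho_v=e_1P(\bar x,\bar x,\ast)\ \vee\ e_2P(\bar x,\ast,\bar x).$$
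The two literals of $\rho_v$ are its inlet and its outlet, in that order. Let $\Lambda$ consist of those of the following pairs that have opposite signs:

1. the outlet of $\rho_u$ and the inlet of $\rho'_v$, where $u\to v$ is an arc and $\rho,\rho'$ belong to the same point;
2. $\tau_v$ and the inlet of $\rho_v$, where $\tau$ is a source at the point of $\rho$;
3. the outlet of $\rho_v$ and $\tau_v$, where $\tau$ is a sink at the point of $\rho$.

Let $S$ be the result of masking by $\Lambda$. It has $t|V|\le N$ clauses.

*Local consistency.* An alternating path cannot pass through a unit. It passes through a relay clause from inlet to outlet or from outlet to inlet. So the whole path belongs to one point, and it runs either always forward along arcs or always backward. A unit reached by a forward path is a sink at that point. A unit reached by a backward path is a source there.

Let $B=R_r(C)$, where $C$ is a clause at vertex $w$. Let $c$ be the point of some relay clause in $B$. We claim that every unit of $B\setminus\{C\}$ with a role at $c$ is reached from $C$ by a path of length at most $r$ belonging to $c$.

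If $C$ is a relay clause, all paths from $C$ belong to $c$. If $C$ is a unit, its terminal has a role at $c$. The other unit is reached by a path belonging to some point $c'$, and the two terminals have opposite roles at $c'$. Condition (∗) gives $c'=c$, which proves the claim.

Hence, if $\tau_u,\tau'_v\in B$, where $\tau$ is a source at $c$ and $\tau'$ is a sink at $c$, then
$$\operatorname{dist}(u,v)\le\operatorname{dist}(u,w)+\operatorname{dist}(w,v)\le2r. \tag{1}$$

Call a ground block *active at $c$* if it equals $\hat u$ for some $\tau_u\in B$ with $\tau$ a source at $c$. Select all ground instances of the units of $B$. In a ground instance of a relay clause of $B$ at point $c$, select the outlet if the value of $\bar x$ is active at $c$, and the inlet otherwise.

A complementary pair of selected literals would have to come from $\Lambda$. We check the three kinds of pairs.

1. By the first block, the same value of $\bar x$ would be both active and inactive.
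2. By the second block, the selected inlet would have the active value $\hat v$.
3. By the third block, an active $\hat u$ would be an instance of $\operatorname{far}(v)$, contrary to (1).

So $B$ is satisfiable, and $S$ is $r$-consistent.

*Satisfiable subsets.* Let $S'\subseteq S$ be satisfiable. The *pattern* of a vertex is the set of members whose clauses at that vertex lie in $S'$.

Suppose that a complete set $Y$ is the pattern of at least $\eta|V|$ vertices. These contain a path $v_1,\dots,v_m$ with $\operatorname{dist}(v_1,v_m)>2r$. Take a chain $\tau,\rho^1,\dots,\rho^m,\tau'$ in $Y$, and consider the clauses
$$\tau_{v_1},\ \rho^1_{v_1},\ \dots,\ \rho^m_{v_m},\ \tau'_{v_m}.$$
Set $\bar x=\hat v_1$ in all the relay clauses. The two atoms at each junction then have a common ground instance. At the last junction this holds because $\hat v_1$ is an instance of $\operatorname{far}(v_m)$. No remaining variable is shared between literals, so the junctions can be instantiated independently. We obtain ground instances
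$$L_0,\quad \neg L_0\vee L_1,\quad\dots,\quad\neg L_{m-1}\vee L_m,\quad\neg L_m ,$$
contrary to the satisfiability of $S'$.

There are at most $2^t$ patterns, so at most $\varepsilon|V|$ vertices have a complete pattern. Every other vertex contributes at most $\mu t$ clauses. Hence $|S'|\le(\mu+\varepsilon)|S|$. ∎

### 6.2 A template for three fifths

**Theorem 11.** *For every $\varepsilon>0$ there is a template in which every set containing more than a fraction $3/5+\varepsilon$ of the members is complete.*

*Proof.* Let $q$ be a large prime. The points are the elements of $\mathbb F_q^2$. Consider the $q^2$ non-vertical lines. Declare each line a source or a sink at each of its points, by independent fair coin tosses. A set $\mathcal A$ of lines *serves* a point if it contains both a source and a sink at that point.

We claim that for some outcome,
$$\text{every set }\mathcal A\text{ of lines serves at least }|\mathcal A|-2\varepsilon q^2\text{ points.}\tag{2}$$
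Only sets with $|\mathcal A|>\varepsilon q^2$ need attention. The number of lines of $\mathcal A$ through a uniformly random point has mean $|\mathcal A|/q>\varepsilon q$. Its variance is at most its mean, because two lines share at most one point. By Chebyshev's inequality, at most a fraction $4/(\varepsilon q)\le\varepsilon$ of the points lie on fewer than $\varepsilon q/2$ lines of $\mathcal A$.

Each of the other points is unserved with probability at most $2^{1-\varepsilon q/2}$, independently. The probability that some $\mathcal A$ leaves at least $\varepsilon q^2$ of them unserved is at most
$$2^{q^2}\cdot2^{q^2}\cdot2^{(1-\varepsilon q/2)\varepsilon q^2},$$
which is less than $1$ for large $q$. So for some outcome, every such $\mathcal A$ serves all but $2\varepsilon q^2$ points. This proves (2).

Give each line two terminals, one of each sign, both with the roles of the line. Give each point three relays, with signs $(+,+)$, $(-,-)$ and $(-,+)$. There are $5q^2$ members, divided equally among the five classes of Theorem 3. Terminals with opposite roles at a point come from different lines, so (∗) holds.

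Let $Y$ be a set of members that is not complete. Let $\mathcal A^+$ and $\mathcal A^-$ be the sets of lines whose positive and negative terminals, respectively, lie in $Y$.

- At a point served by $\mathcal A^+$, the set $Y$ has at most two relays. Otherwise $(-,+),\dots,(-,+),(-,-)$ would give chains of all lengths between positive terminals.
- At a point served by $\mathcal A^-$, it has at most two relays. Otherwise $(+,+),(-,+),\dots,(-,+)$ would give chains of all lengths between negative terminals.
- At a point served by both, it has at most one relay. Sources and sinks of both signs are available there. So $(-,+)$ alone gives chains of all lengths, and so do $(+,+)$ and $(-,-)$ used alternately.

Thus a point served by $i$ of the two sets has at most $3-i$ relays in $Y$. By (2),
$$|Y|\le|\mathcal A^+|+|\mathcal A^-|+3q^2-\bigl(|\mathcal A^+|-2\varepsilon q^2\bigr)-\bigl(|\mathcal A^-|-2\varepsilon q^2\bigr)=(3+4\varepsilon)q^2 .$$
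This is at most $(3/5+\varepsilon)\cdot5q^2$. ∎

## 7 The Three Ranges

**Theorem 12.** *Fix $0<\delta<1/5$, and let $r=r(N)\ge1$. As $N\to\infty$,*
$$\sigma(N,r)\longrightarrow\begin{cases}1/2&\text{if }r=o(\log N),\\[2pt] 2/5&\text{if }r/\log N\to\infty\text{ and }r\le N^{1/5-\delta},\\[2pt] 0&\text{if }r\ge N^{1/3+\delta}.\end{cases}$$
*If the maximum defining $\sigma(N,r)$ is restricted to Horn sets, it tends to $1/3$ whenever $2\le r\le N^{1/5-\delta}$.*

*Proof.* The first case follows from $\sigma(N,r)\le1/2$ and Theorem 5.

In the second case $\kappa\to0$, so Theorem 3 gives the upper bound. Theorems 10 and 11 give the lower bound.

The third case follows from Theorem 4 and monotonicity in $r$.

For Horn sets, Theorem 3 gives the upper bound. For the lower bound, take the template with one point, a positive source, a relay $(-,+)$ and a negative sink. Its three members together form a complete set. So Theorem 10 applies with $\mu=2/3$, and the resulting clauses are Horn. ∎

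## 8 Discussion

Once $r/\log N\to\infty$, satisfiable neighborhoods give an almost complete consistency guarantee for ground sets and for sets without unit clauses. For general first-order sets they guarantee three fifths of the clauses. Raising the radius as far as $N^{1/5-\delta}$ adds nothing in the limit. In that range, taking the smallest of the five sets of Theorem 3 is asymptotically optimal in the worst case, even among methods with unlimited computing time.

Two ranges of the radius remain undetermined: $r=\Theta(\log N)$, and $r$ between roughly $N^{1/5}$ and $N^{1/3}$. In particular, we do not know whether the limit of $\sigma(N,N^c)$ drops from $2/5$ to $0$ at a single exponent $c$. Our examples also use a predicate of growing arity, and the corresponding question for function-free sets of bounded arity is open.
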